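\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,palatino}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Qs}{Q_\star}
\newcommand{\QPF}{Q_{\sf PF}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{\bf Coordinated Transaction Scheduling without the Operators' Forecast: Equilibrium, Price Range and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinated Transaction Scheduling (CTS) clears tie-line offers against the system operators' forecast of the price spread, but pays them the realized spread. We ask whether the forecast is needed. In the model of Ndrio, Bose, Tong and Guo, with at least two bidders and fixed budgets, it is not. For each $\delta>0$, we construct a clearing curve from the budgets alone. For every smooth, concave, decreasing spread, the resulting game has exactly one pure Nash equilibrium, and its schedule falls at most $\delta$ MW short of what a perfect forecast would deliver. No curve with this guarantee spans a smaller ratio of prices. We also show that an exponential curve makes all no-regret play nearly efficient when no bidder is pivotal, provided that allocations may be negative out of equilibrium, as the model allows.
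\end{abstract}

\section{Introduction}

Several pairs of neighboring system operators (SOs) in the US set the flow on their shared tie-lines through Coordinated Transaction Scheduling (CTS). Virtual bidders offer to carry power from the cheaper area to the more expensive one. The SOs clear these offers against their forecast of the inter-area price spread, and the accepted offers are later paid the spread that materializes. The forecast is a weak point of this design. \citet{ndrio} model CTS as a game in scalar-parameterized offers, building on \citet{johari} and \citet{xu}. For affine spreads and no fees, they show that a liquid market with a correct forecast is efficient. They also show that the market never schedules more than the forecast calls for, and conclude that bidders can do little to repair the SOs' errors.

Existing proposals refine the model against which offers are cleared, through expected supply stacks \citep{ji} or a fuller representation of the network \citep{guo}. We ask a different question: \emph{does CTS need a forecast at all?} Nobody is paid the forecast price. It serves only to turn offers into quantities, and any other decreasing curve can do that job. We show that a suitable curve, fixed in advance, does almost as well as a perfect forecast in the model of \citet{ndrio}. The offer format and the settlement rule stay as they are.

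The idea that an auctioneer can sharpen competition by shaping her own side of the market is due to work on uniform-price auctions; see \citet{back}, \citet{mcadams} and \citet{licalzi}. There, the auctioneer's curve also sets the payment. In CTS, the payment follows a second curve that she neither controls nor knows. This also separates our problem from that of \citet{gradstein}, whose regulator implements efficient oligopoly output using transfers and full knowledge of demand. On learning, the evidence of \citet{ndrio} comes from simulations, and results for price competition give reason for caution. No-regret learners can sustain high prices in a Bertrand duopoly \citep{nadav}, and can do so for every demand curve \citep{maiti}. To our knowledge, the choice of the CTS clearing curve has not been studied as a design problem.

Section \ref{sec:model} sets up the game, with fixed budgets and a concave spread. Sections \ref{sec:curve}--\ref{sec:errors} contain four findings. First, one explicit curve yields a unique pure equilibrium, at most $\delta$ MW short of the perfect-forecast schedule, for all such spreads and in all liquidity regimes. Second, this curve spans exactly the least ratio of prices compatible with that guarantee. Third, an exponential curve makes all no-regret play nearly efficient when no bidder is pivotal, and brings all correlated equilibria close to the perfect-forecast welfare in every regime. These learning results use the model's allowance for negative allocations. Fourth, when no bidder is pivotal, centering the exponential curve on a forecast lets such learners remove a persistent error of any size and either sign. The Appendix contains the proofs.

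\section{Modeling CTS with a Clearing Curve}
\label{sec:model}

Let $\Pcal(Q)$ be the realized price spread when $Q$ MW flow across the interface, and let $c\ge0$ be the transaction fee. Write $M:=\Pcal-c$ for the net spread.

\medskip\noindent\textbf{Assumption 1.} $\Pcal:\mathbb R\to\mathbb R$ is differentiable, concave and strictly decreasing, with $\Pcal(0)>c$.\medskip

This assumption is in force throughout. Welfare net of fees is $\Wcal(Q):=\int_0^QM(z)\,dz$. It is largest at the zero $\Qs>0$ of $M$.

There are $N\ge2$ bidders with fixed budgets $B_1\ge\dots\ge B_N>0$. Put $B:=\sum_iB_i$ and $B_{-i}:=B-B_i$. Bidder $i$ is \emph{pivotal} if $B_{-i}<\Qs$. The high liquidity regime of \citet{ndrio} is the case where no bidder is pivotal. As in that paper, a bid $\theta_i\ge0$ is an offer to transport $B_i-\theta_i/p$ MW at clearing price $p$. This quantity may be negative. We write $\Theta:=\sum_i\theta_i$ and $\Theta_{-i}:=\Theta-\theta_i$.

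A \emph{clearing curve} is a continuous nonincreasing function $F:(-\infty,B]\to(0,\infty)$. The SOs use it exactly as they would use a forecast. The schedule $Q$, the allocations $x_i$ and the payoffs $\pi_i$ are given by
\begin{equation}
(B-Q)F(Q)=\Theta,\qquad x_i=B_i-\frac{\theta_i}{F(Q)},\qquad \pi_i(\bth)=M(Q)\,x_i.
\label{eq:game}
\end{equation}
The first equation has a unique solution $Q\le B$, and $\sum_ix_i=Q$. Call this game $\Gcal(F)$. A Nash equilibrium always means a pure one.

Given the other bids, choosing $\theta_i$ amounts to choosing any schedule $q$ with $(B-q)F(q)\ge\Theta_{-i}$. Bidder $i$ then earns
\begin{equation}
\Pi_i(q)=M(q)\,(q-B_{-i})+\Theta_{-i}\,\frac{M(q)}{F(q)}.
\label{eq:split}
\end{equation}
The first term is her profit as a monopolist on the flow that her rivals cannot carry. It gives our benchmark,
\begin{equation}
\QPF:=\operatorname*{argmax}_{q\le\min\{B,\Qs\}}\ M(q)\,(q-B_{-1}).
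\label{eq:pf}
\end{equation}
For an affine spread, $\QPF=\min\{\Qs,(\Qs+B_{-1})/2,B\}$. These are the equilibrium schedules that \citet[Proposition 1]{ndrio} find in their three liquidity regimes, with a perfect forecast and no fees. Our first result says that a perfect forecast never does better.

\begin{proposition}
\label{prop:pf}
Consider the game of \citet{ndrio}, in which offers are cleared against $\Pcal$ itself and bids satisfy $\theta_i\ge cB_i$. Every Nash equilibrium has $Q\le\QPF$, and the inequality is strict if $c>0$.
\end{proposition}

\section{Replacing the Forecast with a Fixed Curve}
\label{sec:curve}

Equation \eqref{eq:split} suggests what to do. With a perfect forecast and no fee, $M/F$ is constant, so rivals' bids put no marginal pressure on bidder $i$. If instead $F$ decays at a large logarithmic rate $h$, then $M/F$ increases until $q$ is within $1/h$ of $\Qs$, wherever $\Qs$ lies. A bidder who withholds then mostly hands her volume to her rivals.

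The rate that is needed depends on the schedule. Let $S_k:=\sum_{i>k}B_i$. For $q<B$ and $d>0$, define
\[
H(q,d):=\max_{2\le k\le N}\frac{(q-S_k-kd)^+}{(k-1)\,d\,(B-q)}.
\]
Given a tolerance $\delta>0$, put
\begin{equation}
w_\delta(q):=\delta+(q+\delta-B_{-1})^+,\qquad h_\delta(q):=H\big(q,w_\delta(q)\big),\qquad F_\delta(q):=\exp\int_q^Bh_\delta(z)\,dz.
\label{eq:curve}
\end{equation}
The function $h_\delta$ is continuous. It vanishes for $q\le0$ and wherever $w_\delta(q)\ge B_1$, which includes all $q\ge B-2\delta$. Hence $F_\delta$ is a continuously differentiable clearing curve. It involves neither $\Pcal$ nor $c$.

\begin{theorem}[Scheduling without a Forecast]
\label{th:main}
For every $\Pcal$ and $c$ satisfying Assumption 1, the game $\Gcal(F_\delta)$ has exactly one Nash equilibrium. All its allocations are positive, and its schedule satisfies
\[
\QPF-\delta\ \le\ Q\ <\ \Qs.
\]
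\end{theorem}

We index candidate equilibria by the schedule, as is customary in aggregative games (e.g., \citealp{cornes}). The main step is to exclude large deviations without assuming concave payoffs. We do so through a monotonicity property of the path of candidates.

For affine spreads, the efficiency $\Wcal(Q)/\Wcal(\Qs)$ equals $1-(1-Q/\Qs)^2$. Every efficiency guarantee in Proposition 1 of \citet{ndrio}, including the bound of $3/4$ at intermediate liquidity, therefore holds without a forecast up to an additive $2\delta/\Qs$. If no bidder is pivotal, then $\QPF=\Qs$ and the efficiency is at least $1-(\delta/\Qs)^2$.

\section{Impact of the Price Range}
\label{sec:range}

Why not let $\delta$ tend to zero? Steep curves span many orders of magnitude, while offer prices must lie between a smallest quotable price and a cap. Multiplying $F$ by a constant only rescales the bids. The scarce resource is thus the \emph{price range} $F(0)/F(B)$. The curve $F_\delta$ uses as little of it as possible, even among curves that are asked to produce just one good equilibrium, and only for affine spreads of a known slope.

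\begin{theorem}[Least Price Range]
\label{th:range}
Fix $\beta,\delta>0$. Let $F$ be a clearing curve such that, for every $\Qs>0$, the game $\Gcal(F)$ with $M(q)=\beta(\Qs-q)$ has a Nash equilibrium with $Q\ge\QPF-\delta$. Then
\[
\frac{F(q)}{F(B)}\ \ge\ \frac{F_\delta(q)}{F_\delta(B)}\qquad\text{for all } q\in[0,B].
\]
The least price range is therefore exactly $R_\delta:=\exp\int_0^Bh_\delta$. Moreover,
\[
\ln R_\delta\le\frac{\Lambda}{\delta}+\ln\Big(1+\frac{B_1}{2\delta}\Big),\qquad
\lim_{\delta\downarrow0}\delta\ln R_\delta=\Lambda:=\int_0^{B_{-1}}\max_{2\le k\le N}\frac{q-S_k}{(k-1)(B-q)}\,dq.
\]
\end{theorem}

With a large price range $R$, doing without a forecast thus costs $(1+o(1))\Lambda/\ln R$ MW in the worst case. For equal budgets, $\Lambda=B\big(\frac{\ln N}{N-1}-\frac1N\big)$, so dividing the same liquidity among more bidders lowers the cost.

The required range can be moderate. The liquid NYISO--ISO-NE example of \citet{ndrio} has budgets $(893,640,596,522,373)$ MW, for which $\Lambda\approx409$ MW. With $\delta=50$ MW we get $\ln R_\delta<10.5$. A single curve lying between one cent and \$400 per MWh then falls at most 50 MW short of a perfect forecast, for every spread in Assumption 1. For the affine spread of that example, where $\Qs=1493$ MW, the efficiency exceeds $99.8\%$.

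\section{Learning through Repeated Play}
\label{sec:learning}

Nash equilibrium presumes that the bidders know the spread. Theorem \ref{th:main} might therefore seem only to move the task of forecasting from the SOs to the bidders. We now show that bidders need only learn from their own payoffs. For this purpose we use
\[
E_\tau(q):=e^{-q/\tau},\qquad\tau>0.
\]
This curve does not even depend on the budgets. Its logarithmic price range is $B/\tau$, the same order as in Theorem \ref{th:range}. For small $\tau$, the game resembles the uniform-price auction of \citet{fehr}, with the highest bid essentially setting the schedule. The difference is that the price-setter's allocation can be negative.

Let $L:=|\Pcal'(B)|$, and consider the finite menus $\mathcal A_i:=\{0\}\cup\{B_ie^{-k}:k=1,\dots,\lceil B/\tau\rceil\}$. Over rounds $t=1,\dots,T$, the regret of bidder $i$ is
\[
\mathrm{Reg}_i:=\max_{\sigma\in\mathcal A_i}\sum_t\big[\pi_i(\sigma,\bth^t_{-i})-\pi_i(\bth^t)\big].
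\]

\begin{theorem}[Efficiency of No-Regret Play]
\label{th:regret}
In $\Gcal(E_\tau)$, there are bids $\sigma_i\in\mathcal A_i$ such that every profile $\bth$, with schedule $Q$, satisfies
\begin{equation}
\sum_i\big[\pi_i(\sigma_i,\bth_{-i})-\pi_i(\bth)\big]\ \ge\ \Wcal\big(\min\{\Qs,B_{-1}\}\big)-\Wcal(Q)-2LB\tau.
\label{eq:smooth}
\end{equation}
Consequently, every sequence of play satisfies
\[
\frac1T\sum_t\Wcal(Q^t)\ \ge\ \Wcal\big(\min\{\Qs,B_{-1}\}\big)-2LB\tau-\frac1T\sum_i\mathrm{Reg}_i.
\]
\end{theorem}

Inequality \eqref{eq:smooth} is a smoothness inequality in the spirit of \citet{roughgarden}. Its benchmark is the best welfare that a fully informed planner could reach without the largest bidder, a comparison reminiscent of \citet{bulow}. When no bidder is pivotal, the benchmark is the full optimum. The high-price outcomes that no-regret learners can sustain in Bertrand competition then disappear as $\tau\to0$.

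For a concrete rate, suppose no bidder is pivotal and each runs the Exp3 algorithm on her menu. With $K$ actions and payoffs in an interval of length one, Exp3 has expected regret at most $\sqrt{2TK\ln K}$ against each fixed action, even when opponents adapt \citep[Theorem 3.1]{bubeck}. Bids from the menus give $0<Q\le B$ and $|\pi_i|\le LB^2$. Taking expectations in \eqref{eq:smooth} with $\tau=BT^{-1/3}$ bounds the expected welfare loss per round by $O(LB^2T^{-1/3}\sqrt{\ln T})$.

With a pivotal bidder, the benchmark in Theorem \ref{th:regret} lies below $\Wcal(\QPF)$. A stronger notion of equilibrium closes the gap. A distribution over bid profiles, with bounded support, is a \emph{correlated equilibrium} if no bidder gains in expectation by replacing her bid with a function of it. It is a \emph{coarse correlated equilibrium} if no constant replacement helps. These notions describe the long-run play of learners without swap regret and without external regret, respectively.

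\begin{proposition}
\label{prop:ce}
The game $\Gcal(E_\tau)$ has a Nash equilibrium, and all its Nash equilibria satisfy $\QPF-\tau\le Q<\Qs$. Every correlated equilibrium satisfies
\[
\mathbb E\,\Wcal(Q)\ \ge\ \Wcal\big(\QPF-(1+\ln N)\tau\big)-LB\tau/e.
\]
\end{proposition}

When no bidder is pivotal, Nash equilibria thus lose $O(\tau^2)$ of welfare, whereas Theorem \ref{th:regret} allows learners to lose $O(\tau)$. The latter order cannot be improved.

\begin{proposition}
\label{prop:tight}
Let $N=2$, $B_1=B_2=1$ and $M(q)=1-q$. There is $\kappa>0$ such that, for all small $\tau$, the game $\Gcal(E_\tau)$ has a coarse correlated equilibrium with $\mathbb E\,\Wcal(Q)\le\Wcal(\Qs)-\kappa\tau$.
\end{proposition}

\section{Impact of Forecast Errors \& Transaction Costs}
\label{sec:errors}

A forecast still has a use when the spread moves from round to round, because the SOs clear the market after bids are submitted and may have newer information. They can use it to position the curve. Let $M^t$ be the net spread in round $t$, with welfare $\Wcal^t$ and optimal schedule $\Qs^t$. Let $\widehat Q^t$ be the SOs' forecast of $\Qs^t$.

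\begin{proposition}
\label{prop:bias}
Suppose round $t$ is cleared against $e^{(\widehat Q^t-q)/\tau}$. Assume that in every round Assumption 1 holds, no bidder is pivotal and $|(M^t)'(B)|\le L$. Assume also that all the errors $\Qs^t-\widehat Q^t$ lie in one interval of length $\tau$, located anywhere. Then every sequence of play satisfies
\[
\frac1T\sum_t\big[\Wcal^t(\Qs^t)-\Wcal^t(Q^t)\big]\ \le\ 2LB\tau+\frac1T\sum_i\mathrm{Reg}_i,
\]
where regret is now measured against all fixed bids in $[0,\infty)$.
\end{proposition}

Bidders who merely compete with their best constant bid therefore make the market track a moving optimum, however biased the forecast is. Under the present rule, no bids can lift the schedule above the point where the forecast spread vanishes, so a downward bias is never corrected.

Fees strengthen the comparison. If $c>0$, Proposition \ref{prop:pf} shows that any perfect-forecast equilibrium has a schedule $Q<\QPF$. For $\delta<\QPF-Q$, the equilibrium of $\Gcal(F_\delta)$ lies strictly between $Q$ and $\Qs$. The fixed curve then yields strictly more welfare than the perfect forecast.

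These conclusions inherit the limits of the model. Budgets are not chosen strategically, the direction of trade is known, and transfer limits and outside financial positions are absent. The learning results use negative allocations away from equilibrium, and we do not claim them for offers truncated at zero. Nor do they cover the UCB algorithm simulated by \citet{ndrio}, which lacks a regret guarantee against adaptive opponents.

\begin{thebibliography}{99}\small

\bibitem[Back and Zender(2001)]{back} K. Back and J. F. Zender. Auctions of divisible goods with endogenous supply. \emph{Economics Letters}, 73, 2001.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{bubeck} S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5, 2012.

\bibitem[Bulow and Klemperer(1996)]{bulow} J. Bulow and P. Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86, 1996.

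\bibitem[Cornes and Hartley(2005)]{cornes} R. Cornes and R. Hartley. Asymmetric contests with general technologies. \emph{Economic Theory}, 26, 2005.

\bibitem[Gradstein(1994)]{gradstein} M. Gradstein. Implementation of social optimum in oligopoly. \emph{Economic Design}, 1:319--326, 1994.

\bibitem[Guo et~al.(2017)]{guo} Y. Guo, Y. Ji, and L. Tong. Generalized coordinated transaction scheduling: A market approach to seamless interfaces. arXiv:1702.01474, 2017.

\bibitem[Ji et~al.(2016)]{ji} Y. Ji, T. Zheng, and L. Tong. Stochastic interchange scheduling in the real-time electricity market. arXiv:1601.02191, 2016.

\bibitem[Johari and Tsitsiklis(2011)]{johari} R. Johari and J. N. Tsitsiklis. Parameterized supply function bidding: Equilibrium and efficiency. \emph{Operations Research}, 59, 2011.

\bibitem[LiCalzi and Pavan(2005)]{licalzi} M. LiCalzi and A. Pavan. Tilting the supply schedule to enhance competition in uniform-price auctions. \emph{European Economic Review}, 49:227--250, 2005.

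\bibitem[Maiti et~al.(2026)]{maiti} A. Maiti, J. Liu, K. Jamieson, and L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

\bibitem[McAdams(2002)]{mcadams} D. McAdams. Modifying the uniform-price auction to eliminate `collusive-seeming equilibria'. Working paper, 2002.

\bibitem[Nadav and Piliouras(2010)]{nadav} U. Nadav and G. Piliouras. No regret learning in oligopolies: Cournot vs.\ Bertrand. In \emph{Symposium on Algorithmic Game Theory}, 2010.

\bibitem[Ndrio et~al.(2020)]{ndrio} M. Ndrio, S. Bose, L. Tong, and Y. Guo. Coordinated transaction scheduling in multi-area electricity markets: Equilibrium and learning. arXiv:2006.03618, 2020.

\bibitem[Roughgarden(2015)]{roughgarden} T. Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62, 2015.

\bibitem[von der Fehr and Harbord(1993)]{fehr} N.-H. M. von der Fehr and D. Harbord. Spot market competition in the UK electricity industry. \emph{Economic Journal}, 103, 1993.

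\bibitem[Xu et~al.(2016)]{xu} Y. Xu, N. Li, and S. H. Low. Demand response with capacity constrained supply function bidding. \emph{IEEE Transactions on Power Systems}, 31, 2016.

\end{thebibliography}

\appendix

\section{Preliminaries and Proof of Proposition \ref{prop:pf}}

Under Assumption 1, $M'$ is continuous and negative. Define $m:=M/|M'|$, which has the sign of $\Qs-q$. For $q<q'\le\Qs$, concavity gives $M(q)\ge M(q')+|M'(q)|(q'-q)$ and $|M'(q)|\le|M'(q')|$. Hence
\begin{equation}
m(q)\ \ge\ m(q')+q'-q\qquad\text{for } q<q'\le\Qs.
\label{eq:m}
\end{equation}
The derivative of $M(q)(q-B_{-i})$ has the sign of
\[
g_i(q):=m(q)+B_{-i}-q,
\]
which is strictly decreasing on $(-\infty,\Qs]$ and positive at $0$. So $\QPF$ is well defined, and $g_i(\QPF)\ge g_1(\QPF)\ge0$. In particular,
\begin{equation}
m(\QPF)\ \ge\ (\QPF-B_{-1})^+.
\label{eq:mpf}
\end{equation}

Let $F$ be continuously differentiable, with $h:=-F'/F$. Write $\zeta_i(q):=\Theta_{-i}/F(q)$ for the capacity that the rivals of bidder $i$ withhold at schedule $q$. Her own allocation is $q-B_{-i}+\zeta_i(q)$, which increases with $q$. By \eqref{eq:split}, $\Pi_i'=|M'|\psi_i$, where
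\begin{equation}
\psi_i:=m\,(1+h\zeta_i)-(q-B_{-i}+\zeta_i)=g_i-(1-mh)\,\zeta_i.
\label{eq:psi}
\end{equation}
A bidder can always lower the schedule, and can raise it if her bid is positive. A Nash equilibrium therefore satisfies
\begin{equation}
\psi_i(Q)\ge0\ \text{ for all } i,\qquad\text{with equality if }\theta_i>0.
\label{eq:foc}
\end{equation}
Equivalently, $x_i=\min\{B_i,\,m(1+h\zeta_i)\}$ at $Q$. If $Q\ge\Qs$, this makes every $x_i\le0$, contradicting $\sum_ix_i=Q>0$. Thus \eqref{eq:foc} implies that $Q<\Qs$ and that all $x_i>0$.

\medskip\noindent\underline{Proof of Proposition \ref{prop:pf}:}
In that game, $(B-Q)\Pcal(Q)=\Theta$ with $Q\le B$ and $\Pcal(Q)\ge0$. Formula \eqref{eq:split} holds with $F=\Pcal$ wherever $\Pcal>0$. If $c=0$, then $Q\le\min\{B,\Qs\}$. If $c>0$, then $(B-Q)\Pcal(Q)\ge cB$ forces $Q<\min\{B,\Qs\}$. It remains to treat $\QPF<\min\{B,\Qs\}$, in which case $\QPF-B_{-1}=m(\QPF)>0$.

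Suppose $c=0$ and $Q>\QPF$. Bidder 1 gains by moving the schedule to $\QPF$. If $\Pcal(Q)>0$, this is because the second term of \eqref{eq:split} is constant. If $\Pcal(Q)=0$, her payoff rises from zero to a positive value.

Suppose $c>0$ and $Q\ge\QPF$. Then $\Theta_{-1}>0$, and $M/\Pcal=1-c/\Pcal$ has a negative derivative. Since $g_1(Q)\le0$, we get $\Pi_1'(Q)<0$, and bidder 1 gains by raising her bid.

\section{Proof of Theorem \ref{th:main}}

Write $w,h,F$ for $w_\delta,h_\delta,F_\delta$. For $q\in(0,B)$, let $u(q)\in(0,B_1)$ solve $\sum_i\min\{B_i,u\}=q$. Define the following functions of $q\in(0,B)$:
\[
Y:=B-q,\qquad v:=\min\{u,w\},\qquad a_i:=v+B_{-i}-q,\qquad A_k:=\sum_{i\le k}a_i,\qquad\lambda:=1-vh.
\]
The function $v$ is positive, continuous and nondecreasing, with limits $0$ at $q=0$ and $B_1$ at $q=B$. Also $a_1\le\dots\le a_N$.

We have $\sum_i\min\{B_i,w\}=\min_{0\le k\le N}(S_k+kw)$. The terms $k=0$ and $k=1$ exceed $q$, the latter because $w+B_{-1}-q\ge2\delta$. Hence $h>0$ if and only if $w<u$. There are thus two cases.

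Where $h=0$, we have $v=u$ and $\lambda=1$. Where $h>0$, we have $v=w$, $a_i\ge2\delta$ and $A_k=(k-1)Y-(q-S_k-kw)$, so that
\begin{equation}
\lambda=\min_{2\le k\le N}\frac{A_k}{(k-1)Y}\in(0,1).
\label{eq:lambda}
\end{equation}
In both cases $\lambda>0$ and
\begin{equation}
h_\delta<1/w_\delta.
\label{eq:hw}
\end{equation}
Put $z_i:=\min\{Y,a_i/\lambda\}$. This will be the capacity withheld by the rivals of bidder $i$ when $q$ is the equilibrium schedule.

\begin{lemma}
\label{lem:path}
On $(0,B)$: (i) $\sum_i(Y-z_i)=Y$; (ii) each $z_iF$ is nonincreasing.
\end{lemma}

\noindent\emph{Proof.} (i) Where $h=0$, we have $Y-z_i=(B_i-u)^+$, and these sum to $B-q$. Where $h>0$,
\[
\sum_i(Y-a_i/\lambda)^+=\max_{0\le k\le N}\big(kY-A_k/\lambda\big).
\]
The terms $k=0,1$ are less than $Y$. By \eqref{eq:lambda}, the others are at most $Y$, and one of them equals $Y$.

(ii) The function $z_iF$ is continuous. Where $h>0$, we have $z_i=Y\min\{1,(k-1)a_i/A_k\}$, with $k$ attaining \eqref{eq:lambda}. The functions $u,w,a_i,A_k$ are piecewise affine. So $(0,B)$ splits into finitely many intervals, on each of which either $h=0$ throughout, or $h>0$ with a fixed $k$, a fixed branch of this minimum and an affine $w$. It suffices to check each interval.

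If $h=0$, then $F$ is constant, and $z_i=\sum_{j\ne i}(B_j-u)^+$ is nonincreasing.

Let $h>0$. If $z_i=Y$, the claim is clear. If $w'=1$, all the $a_j$ are constant, so $z_i$ is a positive constant times $Y$ and the claim is again clear. In the remaining case, $w=\delta$, $a_j'=-1$, $z_i=(k-1)Ya_i/A_k$ and $2\delta\le a_i\le\lambda Y$. Using $A_k=(k-1)\lambda Y$ and $k/(k-1)\le2$, we get
\[
(\ln z_i)'=-\frac1Y-\frac1{a_i}+\frac k{A_k}\ \le\ -\frac1Y-\frac1{\lambda Y}+\frac2{\lambda Y}=\frac{1-\lambda}{\lambda Y}=\frac{\delta h}{\lambda Y}\ \le\ h.
\]
Since $(\ln F)'=-h$, the lemma follows. \hfill$\square$\medskip

On $(0,B)$, formula \eqref{eq:psi} can be rewritten as
\begin{equation}
\psi_i=(m-v)(1+h\zeta_i)+a_i-\lambda\zeta_i.
\label{eq:psi2}
\end{equation}
The function $m-v$ is positive near $0$, strictly decreasing up to $\Qs$, and negative from $\Qs$ on. Its limit at $B$ is $m(B)-B_1$. So it has exactly one zero in $(0,B)$ if $m(B)<B_1$, and none otherwise.

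\medskip\noindent\underline{Uniqueness:}
Consider a Nash equilibrium. By \eqref{eq:foc}, its allocations are positive and $0<Q<\Qs$. If $Q=B$, then $\bth=0$, and \eqref{eq:foc} gives $m(B)\ge B_1$.

Suppose $Q<B$, and evaluate all functions at $Q$. We have $\zeta_i=Y-\theta_i/F\le Y$, and some bid is positive. By Lemma \ref{lem:path}(i),
\begin{equation}
\sum_i\zeta_i=(N-1)Y=\sum_iz_i.
\label{eq:sum}
\end{equation}
If $m>v$, then \eqref{eq:foc} and \eqref{eq:psi2} give $\zeta_i>a_i/\lambda\ge z_i$ whenever $\theta_i>0$, while $\zeta_i=Y\ge z_i$ whenever $\theta_i=0$. This contradicts \eqref{eq:sum}. If $m<v$, then $\zeta_i<a_i/\lambda$ for all $i$. So $\zeta_i\le z_i$, strictly whenever $\theta_i>0$, again contradicting \eqref{eq:sum}. Hence $m=v$. Now \eqref{eq:foc} gives $\zeta_i\le z_i$ for all $i$, and \eqref{eq:sum} forces equality.

The only candidate is therefore $\bth=0$ if $m(B)\ge B_1$. Otherwise it is
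\begin{equation}
\theta_i=\big(Y(Q)-z_i(Q)\big)F(Q),\qquad\text{where } m(Q)=v(Q).
\label{eq:cand}
\end{equation}

\medskip\noindent\underline{Existence:}
If $m(B)\ge B_1$, then $B<\Qs$. At $\bth=0$ we have $\psi_i=g_i\ge g_i(B)\ge0$ on $(-\infty,B]$, so this profile is an equilibrium.

Otherwise, take the bids \eqref{eq:cand}. By Lemma \ref{lem:path}(i), they clear at $Q$, and $\Theta_{-i}=z_i(Q)F(Q)$. We check the sign of $\psi_i$ on all the schedules that bidder $i$ can reach.
\begin{itemize}
\item For $0<q<Q$, Lemma \ref{lem:path}(ii) gives $\zeta_i(q)\le z_i(q)\le a_i(q)/\lambda(q)$. Also $m(q)>v(q)$. So $\psi_i(q)>0$ by \eqref{eq:psi2}.
\item For $q\le0$, we have $h=0$ and $\zeta_i$ constant. So $\psi_i(q)\ge\psi_i(0)\ge0$.
\item For $q>Q$ reached with a positive bid, $\zeta_i(q)<Y(q)$. Lemma \ref{lem:path}(ii) gives $z_i(q)\le\zeta_i(q)$. Hence $z_i(q)<Y(q)$, so $a_i(q)/\lambda(q)=z_i(q)\le\zeta_i(q)$. Also $m(q)<v(q)$. So $\psi_i(q)<0$.
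\end{itemize}
By continuity, $Q$ maximizes $\Pi_i$ over all reachable schedules.

\medskip\noindent\underline{The schedule:}
Suppose $Q<\QPF-\delta$. Then $Q<B$, so $m(Q)=v(Q)$. But \eqref{eq:m} and \eqref{eq:mpf} give
\[
m(Q)>m(\QPF)+\delta\ \ge\ \delta+(Q+\delta-B_{-1})^+=w(Q)\ \ge\ v(Q),
\]
a contradiction.

\section{Proof of Theorem \ref{th:range}}

The curve $F$ need not be differentiable, and its equilibria need not cover all schedules. We therefore chain together deviations of finite size.

Fix $\delta'>\delta$ and $q\in[0,B-2\delta')$. Put $d:=w_{\delta'}(q)$, and consider the affine spread with $\Qs=q+d$. Since $d\ge\delta'$ and $d\ge q+2\delta'-B_{-1}$, we have $\QPF\ge q+\delta'$. By hypothesis, there is an equilibrium whose schedule $Q$ satisfies $s:=Q-q\ge\delta'-\delta$. We claim that
\begin{equation}
\ln\frac{F(q)}{F(Q)}\ \ge\ \int_q^Qh_{\delta'}(z)\,dz.
\label{eq:step}
\end{equation}

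At this equilibrium, let $y_i:=B_i-x_i\ge0$ and $Y:=B-Q=\sum_iy_i$. Put $\rho:=1-F(Q)/F(q)$. The left side of \eqref{eq:step} is at least $\rho$. Bidder $i$ can raise her bid until the schedule is $q$, and her allocation then becomes $x_i-s-\rho(Y-y_i)$. She does not gain, so
\[
d\,\big[x_i-s-\rho(Y-y_i)\big]\le(d-s)\,x_i.
\]
With $\mu:=d\rho/s\ge0$, this reads
\begin{equation}
B_i-d-\mu Y\ \le\ (1-\mu)\,y_i.
\label{eq:dev}
\end{equation}
Note that $w_{\delta'}\ge d$ on $[q,B]$. There are three cases.
\begin{itemize}
\item If $Q=B$, then \eqref{eq:dev} gives $d\ge B_1$. So $h_{\delta'}$ vanishes on $[q,B]$.
\item If $Q<B$ and $\mu\ge1$, then $\rho/s\ge1/d\ge h_{\delta'}$ on $[q,Q]$, by \eqref{eq:hw}.
\item If $Q<B$ and $\mu<1$, sum \eqref{eq:dev} over $i\le k$ and use $\sum_{i\le k}y_i\le Y$. This gives $Q-S_k-kd\le(k-1)\mu Y$ for every $k$. Hence $\rho/s=\mu/d\ge H(Q,d)$. The function $H$ is nondecreasing in its first argument and nonincreasing in its second. So again $\rho/s\ge h_{\delta'}$ on $[q,Q]$.
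\end{itemize}
This proves \eqref{eq:step}.

Now repeat the step, starting from $Q$. Each step advances by at least $\delta'-\delta$. After finitely many steps we reach $[B-2\delta',B]$, where $h_{\delta'}$ vanishes. Adding the inequalities gives $\ln[F(q)/F(B)]\ge\int_q^Bh_{\delta'}$. The same bound is trivial for $q\ge B-2\delta'$. Letting $\delta'\downarrow\delta$ proves the first assertion, by monotone convergence. Theorem \ref{th:main} shows that $F_\delta$ attains the bound.

On $(0,B_{-1})$, the function $\delta h_\delta$ is at most the bounded integrand that defines $\Lambda$, and converges to it pointwise as $\delta\downarrow0$. On $[B_{-1},B]$, \eqref{eq:hw} gives $h_\delta(q)\le1/(q+2\delta-B_{-1})$, whose integral is $\ln(1+B_1/(2\delta))$. Both statements about $\ln R_\delta$ follow.

\section{Proofs of Theorem \ref{th:regret} and Proposition \ref{prop:bias}}

If $\Qs\ge B$, set $\sigma_i:=0$. Otherwise, fix any $r\in[\Qs,\Qs+\tau]$ and set $\sigma_i:=B_ie^{-r/\tau}$. The choice $r=\tau\lceil\Qs/\tau\rceil$ puts $\sigma_i$ in $\mathcal A_i$. Note that $M$ is $L$-Lipschitz on $(-\infty,B]$.

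\medskip\noindent\underline{The bid $\sigma_i$ is nearly safe:}
We claim that if bidder $i$ bids $\sigma_i$ and the schedule is $q$, then
\begin{equation}
\pi_i\ \ge\ B_i\big(M(q)^+-L\tau/e\big).
\label{eq:safe}
\end{equation}
This is immediate if $\Qs\ge B$. Otherwise, $\pi_i=B_iM(q)\big(1-e^{(q-r)/\tau}\big)$. For $q\le\Qs$,
\[
M(q)\,e^{(q-r)/\tau}\le L(\Qs-q)\,e^{-(\Qs-q)/\tau}\le L\tau/e.
\]
For $\Qs<q<r$, we have $\pi_i\ge-B_iL(q-\Qs)(r-q)/\tau\ge-B_iL\tau/4$. For $q\ge r$, we have $\pi_i\ge0$. This proves \eqref{eq:safe}.

\medskip\noindent\underline{Only the highest bidder can raise the schedule much:}
Fix $\bth$, with schedule $Q$. Let $\ell$ be a highest bidder, and let $Q_i$ be the schedule at $(\sigma_i,\bth_{-i})$. We claim that
\begin{equation}
\sum_{i\ne\ell}(Q_i-Q)^+\le\tau.
\label{eq:move}
\end{equation}
If $\Theta_{-\ell}=0$, every term vanishes. Otherwise, take $i\ne\ell$ with $Q_i>Q$. Then
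\[
\Theta_{-i}\le(B-Q_i)e^{-Q_i/\tau}\le\Theta\,e^{-(Q_i-Q)/\tau}.
\]
Hence $(Q_i-Q)/\tau\le\ln(1+\theta_i/\Theta_{-i})\le\theta_i/\Theta_{-\ell}$, since $\Theta_{-i}\ge\Theta_{-\ell}$. Summing gives \eqref{eq:move}.

\medskip\noindent\underline{Proof of \eqref{eq:smooth}:}
Let $\bar q:=\min\{\Qs,B_{-1}\}$, so that $0<\bar q\le B_{-\ell}$. By \eqref{eq:safe} and \eqref{eq:move},
\begin{align*}
\sum_i\pi_i(\sigma_i,\bth_{-i})&\ \ge\ \sum_{i\ne\ell}B_iM(Q_i)^+-LB\tau/e\\
&\ \ge\ B_{-\ell}M(Q)^+-LB_1\tau-LB\tau/e\ \ge\ \bar q\,M(Q)-2LB\tau.
\end{align*}
Subtract $\sum_i\pi_i(\bth)=QM(Q)$. Concavity of $\Wcal$ gives $M(Q)(\bar q-Q)\ge\Wcal(\bar q)-\Wcal(Q)$, which proves \eqref{eq:smooth}. Averaging over rounds completes the proof of Theorem \ref{th:regret}.

\medskip\noindent\underline{Proof of Proposition \ref{prop:bias}:}
Let the errors lie in $[b-\tau,b]$. Multiplying all bids by $e^{-\widehat Q^t/\tau}$ turns round $t$ into $\Gcal(E_\tau)$. The fixed bid $B_ie^{-b/\tau}$ then becomes $B_ie^{-r/\tau}$, with $r=\widehat Q^t+b\in[\Qs^t,\Qs^t+\tau]$. Since $\Qs^t\le B_{-1}<B$, inequality \eqref{eq:smooth} holds in every round for these same fixed bids, with benchmark $\Wcal^t(\Qs^t)$. Averaging over rounds gives the result.

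\section{Proof of Proposition \ref{prop:ce}}

Here \eqref{eq:psi} reads $\psi_i=g_i-\nu\zeta_i$, with $\nu:=1-m/\tau$. Let $q_\tau<\Qs$ be the unique solution of $m(q)=\tau$. Recall that $g_i\ge0$ on $(-\infty,\QPF]$, strictly to the left of $\QPF$.

\medskip\noindent\underline{Existence:}
If $\QPF=B$, then $\bth=0$ is an equilibrium, since $\psi_i=g_i\ge0$. Assume from now on that $\QPF<B$.

Suppose $\QPF\le q_\tau$. Let bidder 1 set the schedule to $\QPF$ while the others bid zero. The others can only lower the schedule, and $\psi_i\ge0$ there. Bidder 1 earns $M(q)(q-B_{-1})$. This is negative beyond $\Qs$, because $B_{-1}<\QPF<\Qs$. By \eqref{eq:pf}, her bid is optimal too.

Suppose $q_\tau<\QPF$. On $(q_\tau,\QPF]$, put $y_i:=(B-q-g_i/\nu)^+$. Near $q_\tau$, all the $y_i$ vanish. At $\QPF$, either $g_1=0$ and $y_1=B-q$, or $\QPF=\Qs$ and $y_i=B_i$ for all $i$. By continuity, $\sum_iy_i(Q)=B-Q$ at some $Q$ in this interval. The bids $\theta_i=y_i(Q)E_\tau(Q)$ clear at $Q$ and satisfy \eqref{eq:foc}, so $Q<\Qs$ and all $x_i>0$. Each $\psi_i$ is positive up to $q_\tau$. It is decreasing between $q_\tau$ and $\Qs$, because $g_i$ decreases while $\nu$ and $\zeta_i$ are nonnegative and nondecreasing. Beyond $\Qs$, bidder $i$ has a positive allocation and a negative payoff. So these bids form an equilibrium.

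\medskip\noindent\underline{Low schedules:}
Put $q_0:=\QPF-\tau$. For $q<q_0$, we have $g_i(q)>0$, and $m(q)>\tau$ by \eqref{eq:m}. Hence $\psi_i(q)>0$, whatever the other bids are. A schedule below $q_0$ involves a positive bid, so it violates \eqref{eq:foc}. This proves the claim about Nash equilibria.

The same sign shows that $\bar\theta:=(B-q_0)e^{-q_0/\tau}$ strictly dominates every larger bid. In a correlated equilibrium, the replacement $\theta_i\mapsto\min\{\theta_i,\bar\theta\}$ cannot help, so $\Theta\le N\bar\theta$ almost surely. By \eqref{eq:game},
\begin{equation}
Q\ \ge\ q_0-\tau\ln N\qquad\text{almost surely.}
\label{eq:floor}
\end{equation}
If $\Qs\ge B$, then $\Wcal$ increases on $(-\infty,B]$ and we are done.

\medskip\noindent\underline{High schedules:}
Let $\Qs<B$ and $\sigma_i:=B_ie^{-\Qs/\tau}$. This bid never loses money, because its allocation has the sign of $M$. Consider the unilateral replacements $\theta_i\mapsto\max\{\theta_i,\sigma_i\}$, and let $\Delta(\bth)$ be the sum over $i$ of the resulting gains.

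If $Q\le\Qs$, a bidder whose bid changes lowers the schedule. By \eqref{eq:safe}, she then earns at least $B_iM(Q)-B_iL\tau/e\ge\pi_i(\bth)-B_iL\tau/e$. So $\Delta\ge-LB\tau/e$.

If $Q>\Qs$, a bidder whose bid changes earns at least zero. A bidder whose bid does not change has $x_i<0$, and so also earns at least zero. Hence $\Delta\ge-QM(Q)\ge\Wcal(\Qs)-\Wcal(Q)$.

In both cases, $\Delta\ge\Wcal(\min\{Q,\Qs\})-\Wcal(Q)-LB\tau/e$. A correlated equilibrium has $\mathbb E\,\Delta\le0$. Combining this with \eqref{eq:floor} gives the welfare bound.

\section{Proof of Proposition \ref{prop:tight}}

Rescale the bids so that the curve is $e^{\xi}$, where $\xi:=(1-q)/\tau$. Then \eqref{eq:game} and \eqref{eq:split} become
\[
\Theta=(1+\tau\xi)e^{\xi},\qquad\pi_i=-\tau^2\xi^2+\tau\,\Theta_{-i}\,\xi e^{-\xi}.
\]
The function $\xi e^{-\xi}$ is at most $1/e$. There is an absolute constant $\gamma>0$ such that it is at most $1/e-\gamma$ when $|\xi-1|>0.1$. Take $\tau\le1$ and put $\Theta_0:=(1+\tau)e$. If $|\xi-1|\le0.1$, then $3/4<\Theta/\Theta_0<5/4$.

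In the \emph{good state}, the bids are $\Theta_0/4$ and $3\Theta_0/4$, in uniformly random order. Then $\xi=1$, and each bidder expects $\tau\Theta_0/(2e)-\tau^2$. A constant deviation produces two equally likely totals that differ by $\Theta_0/2$. At least one of them has $|\xi-1|>0.1$. The deviation therefore earns at most $\tau\Theta_0/(2e)-\tau\gamma\Theta_0/8$ in expectation. For small $\tau$, it loses at least $\gamma\tau/4$.

In the \emph{bad state}, the bids are equal and $Q=1/2$. Payoffs are positive, and the welfare loss is $1/8$. A bidder who moves the schedule to $q<0$ gets a negative allocation, since her rival then withholds at most $3/4$. If she moves it to $q>1$, she gets a positive allocation. Both moves give a negative payoff. For $q\in[0,1]$, her payoff is at most $1$. So no deviation gains more than $1$.

Draw the bad state with probability $p=\gamma\tau/8\le1/2$, and the good state otherwise. Every constant deviation gains at most $p-(1-p)\gamma\tau/4\le0$. This is a coarse correlated equilibrium, and its expected welfare loss is at least $\gamma\tau/64$.

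\end{document}
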